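# Recursive Competitive Equilibrium in Stochastic Fisher Markets Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Fisher markets are the standard example of markets whose equilibria are easy to compute. Stochastic Fisher markets add random shocks and let buyers save money for later periods. In this paper, we determine the complexity of their recursive competitive equilibria (recCE) when there is one good and utilities are linear. We show that an approximate recCE always exists and that computing one is EXP-complete. Hardness holds for every fixed rational discount factor, either at inverse-polynomial accuracy or in one fixed market with the accuracy given in binary. Thus no polynomial-time algorithm exists, and this conclusion rests on no complexity conjecture. Finally, we show that there is a market, described by finitely many rational numbers, that has exact recCE but no computable equilibrium. Both lower bounds follow from a construction in which arbitrage makes buyers' savings solve any given piecewise-linear system running both forward and backward in time.

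---

In a **Fisher market**, buyers spend budgets of money on divisible goods, and a **competitive equilibrium (CE)** consists of prices at which their optimal demands clear the market. When utilities are linear, a CE solves a convex program [1] and can be found in polynomial time [2]. With a single unit of a single good, the price is simply the sum of the budgets.

Goktas, Zhao, and Greenwald [3] introduced **stochastic Fisher markets with savings**, in which such a market reopens in every period, preferences and incomes change at random, and unspent money carries over. Their solution concept is the **recursive competitive equilibrium (recCE)** [4], in which prices and decisions depend only on the current shock and budgets. They proposed computing it by value iteration in a zero-sum stochastic Stackelberg game, but noted that their guarantees do not cover the non-concave problems arising in each iteration.

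The underlying question is whether these equilibria can be computed efficiently by any method. It also matters outside computer science. A buyer who saves must forecast prices, and these depend on everyone's wealth. Moll [5] argues, from the difficulty that current methods have with such forecasts, that rational expectations are implausible in economies with heterogeneous agents.

In this paper, we answer this question for markets with one good, linear utilities, and finitely many shocks.

1. An $\varepsilon$-recCE always exists and can be computed in exponential time (Theorem 1).
2. Computing one is EXP-hard, even if we ask only whether a given buyer saves almost all or almost none of her first budget (Theorem 3). Every algorithm therefore needs superpolynomial time (Corollary 1).
3. Exact equilibria can be uncomputable, and no algorithm always finds a point near one (Theorem 4 and Corollary 2).

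The lower bounds also hold for history-dependent equilibria, and for every class of markets that contains ours.

**Related Work.** One-shot Fisher markets with separable piecewise-linear concave utilities are PPAD-complete [6, 7], even at constant accuracy [8], and Leontief exchange markets are FIXP-hard [9]. These problems can be solved to any given precision in polynomial space, so their intractability is conditional. We know of no earlier unconditional superpolynomial time lower bound for explicitly given markets with concave utilities.

Goktas, Zhao, Chen, and Greenwald [10] extend the approach of [3] to Markov exchange economies, using a first-order method. Exact recursive equilibria can fail to exist in incomplete markets [11], and approximate equilibria can be far from exact ones [12]. Kubler [13] gives a checkable sufficient condition for the two to be close. Our algorithm discretizes the self-justified sets of Duffie et al. [14], and follows Kubler and Polemarchakis [15] in using small perturbations to obtain Markov approximate equilibria.

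The result closest to our third is that of Richter and Wong [16], who construct static economies with computable utility functions and no computable equilibrium. Like them, we use the fixed-point examples of Orevkov and Baigger [17, 18]. In their economies, the computation is encoded in the utility functions. Here utilities are linear, and the market itself performs the computation. Our gates resemble generalized circuits [19], and our encoding of memory in real numbers follows Siegelmann and Sontag [20]. The new ingredient is the embedding of Theorem 2.

## 1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle y\rangle=\min\{1,\max\{0,y\}\}$. Operations and inequalities on vectors are coordinatewise, and $\|\cdot\|$ is the sup norm.

A **market** $\mathcal F=(n,\mathcal Z,P,v,e,\gamma,z_0,b_0)$ has $n$ buyers, a finite set of **shocks** $\mathcal Z$ with transition matrix $P$, and a discount factor $\gamma\in(0,1)$. In each period, one unit of a perishable good is for sale. Under shock $z$, buyer $i$ receives income $e_i(z)$ and derives utility $v_i(z)$ per unit consumed. The initial shock is $z_0$ and the initial budgets, which include first-period income, are $b_0$. This is the model of [3] with one good, linear utilities, exogenous shocks, and no interest. We write $|\mathcal F|$ for the length of its description.

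**Assumption 1.** All data are rational, $0<v_i(z)\le 1$, and the vectors $b_0$ and $e(z)$ are nonnegative and nonzero.

A **history** $h$ is a finite sequence of shocks that starts at $z_0$ and has positive probability. We write $v_i(h)$ for the valuation under its last shock. A **plan** for buyer $i$ specifies savings $s_i(h)\in[0,b_i(h)]$, where budgets evolve as $b_i(hz)=s_i(h)+e_i(z)$. At price $p(h)>0$, she consumes $(b_i(h)-s_i(h))/p(h)$. Her **regret** at $h$ is the most that she could add to her expected discounted utility from $h$ onward by changing her plan from $h$ onward, taking prices as given.

**Definition 1.** Let $0\le\varepsilon\le 1/2$. Prices and plans $(p,s)$ form an **$\varepsilon$-CE** if, at every history, each buyer's regret is at most $\varepsilon$ and total consumption is within $\varepsilon$ of $1$. They form an **$\varepsilon$-recCE** if, in addition, $p(h)$ and $s(h)$ depend only on the **state**, i.e., the last shock of $h$ together with $b(h)$. We omit $\varepsilon$ when it is zero.

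Optimality is required everywhere, as is usual for recursive equilibria, but we need policies only on the states that they reach. Price-taking equilibrium policies on a larger state space generate a recCE in our sense, so our lower bounds apply to them too.

**Mathematical Preliminaries.** A real number is **computable** if some algorithm approximates it to any requested precision. A map $G:[0,1]^d\to[0,1]^d$ is **computable** if some algorithm supplies a modulus of uniform continuity and approximates $G$ at rational points to any requested precision. Besides the Schauder–Tychonoff and time hierarchy theorems, we use the following results.

- **(F1)** Every language decidable in time $2^{O(m)}$ is decided by an alternating Turing machine in space $O(m)$ [21].
- **(F2)** Every Turing machine can be effectively converted into an equivalent counter machine [22].
- **(F3)** Some computable $G:[0,1]^2\to[0,1]^2$ has no fixed point with both coordinates computable [17]; see [18] for an exposition.

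## 2 Properties of Recursive Competitive Equilibrium

In this section, we reduce optimality to a local condition and use it to compute approximate equilibria. Proofs not given in the main text appear in the appendix.

Let $\kappa=\frac{1-\gamma}{2}\min_{i,z}v_i(z)$. Among the vectors $b_0$ and $e(z)$, let $\underline e$ be the smallest sup norm and $\bar e$ the largest coordinate sum.

**Lemma 1.** *At every history of an $\varepsilon$-CE, $p(h)\ge\underline p\doteq\kappa\underline e$ and $\sum_i b_i(h)\le\bar b\doteq 2n\bar e/\kappa$.*

Given prices bounded away from zero, buyer $i$'s **marginal value of money** is the unique bounded solution of

$$\lambda_i(h)=\max\left\{\frac{v_i(h)}{p(h)},\ \gamma\,\mathbb E_z[\lambda_i(hz)]\right\}.\tag{1}$$

It exists because the right side is a $\gamma$-contraction. Her **premium** for saving and her one-period **loss** are

$$F_i(h)=\gamma\,\mathbb E_z[\lambda_i(hz)]-\frac{v_i(h)}{p(h)},\qquad \mathrm{loss}_i(h)=\max_{0\le y\le b_i(h)}\,(y-s_i(h))F_i(h).$$

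**Lemma 2.** *A buyer's regret at $h$ equals the expected discounted sum of her losses from $h$ onward. In particular, all losses in an $\varepsilon$-CE are at most $\varepsilon$.*

**Theorem 1.** *Every market has a CE. For every rational $\varepsilon\in(0,1/2]$, it also has an $\varepsilon$-recCE that clears exactly and visits finitely many states. One can be computed in time $(2/\varepsilon)^{\mathrm{poly}(|\mathcal F|)}$.*

**Remark 1.** We do not use the correspondence between Stackelberg equilibria and recCE asserted in [3]. At interior savings, the first-order condition of the game used there is $1+\log u_i=\gamma\,\mathbb E[1+\log u_i']$, where $u_i$ and $u_i'$ are current and next-period utility. This condition changes when a buyer's utility is rescaled, whereas her own condition $F_i=0$ does not. The two therefore differ in general.

## 3 Embedding Forecast Networks in Markets

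In this section, we show that markets can solve a general class of equations indexed by the infinite binary tree $\{0,1\}^*$. We denote the root by $\varnothing$, the parent of a node $w$ by $w^-$, and the last bit of $w$ by $\omega(w)$, with $\omega(\varnothing)=0$.

**Definition 2.** A **forecast network** $\mathcal N$ has $N$ variables, with values $x(w)\in[0,1]^N$ at each node, and a given rational **input** $x(\varnothing^-)\in[0,1]^N$. Each variable $k$ has one gate, of one of two kinds:

- an **update gate** $x_k(w)=\langle f_k(x(w^-),x(w),\omega(w))\rangle$, where $f_k$ is affine with coefficients in $\frac12\mathbb Z$;
- a **forecast gate** $x_k(w)=x_{j}(w\omega_k)$, for given $j\in[N]$ and $\omega_k\in\{0,1\}$.

A **$\delta$-solution** satisfies every gate at every node to within $\delta$, and a **solution** satisfies them exactly. The size $|\mathcal N|$ is $N$ plus the sum of the absolute values of all coefficients.

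**Theorem 2 (Embedding).** *Fix a rational $\gamma\in(0,1)$. There is a polynomial $q=q(|\mathcal N|)$ such that, from any network $\mathcal N$, one can construct in polynomial time a market with discount factor $\gamma$ and the following properties.*

1. *The input enters only as the initial budgets of $N$ buyers. The numbers of buyers and shocks, and all other numerators and denominators, are at most $q$.*
2. *If $0\le\varepsilon\le1/q$, every $\varepsilon$-CE yields a $q\varepsilon^{1/4}$-solution $x$ with $x_k(\varnothing)=s_k(z_0)$ for all $k\in[N]$.*
3. *Every solution arises in this way from a CE.*
4. *There are an integer $K\le q$ and histories $h_k,h_k'$ at times $1$ and $2$ such that, in part 2, $|x_k(\varnothing)-K(p(h_k)-p(h_k'))|\le q\varepsilon^{1/4}$.*

We represent each variable by a buyer's savings. The difficulty is that others can respond to these savings only through a price that she herself pays, so reading a variable disturbs it. With one good, moreover, all saved money moves some price in every contingency.

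We overcome this with **tests**, which are two-period contingencies in which each buyer spends either early or late. Arbitrageurs equalize prices across a group of tests. The gap between the early and late prices of the group then measures a chosen affine function of savings. A buyer's coefficient in that function depends on how many tests she spends early in, whereas her exposure to the gap depends on her valuations. We can therefore give her any coefficient together with no exposure, and expose her only to the gap that measures the error in her own gate.

## 4 The Complexity of Recursive Market Equilibrium

We now prove our main result. Consider the problem of finding, given $\mathcal F$ and $\varepsilon>0$, the first-period price and savings of some $\varepsilon$-recCE. By Theorem 1, it always has a solution, and one can be found in exponential time.

**Theorem 3.** *For every fixed rational $\gamma\in(0,1)$, this problem is EXP-complete. It is EXP-hard even to output a number within $1/3$ of $s_1(z_0)$ in some $\varepsilon$-CE, where buyer 1 has initial budget $1$. Hardness holds in each of two settings:*

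1. *all market data and $1/\varepsilon$ are written in unary;*
2. *the market is fixed except for its initial budgets, which are written in binary, as is $\varepsilon$.*

*Proof.* Choose an EXP-complete language that is decidable in time $2^{O(m)}$ on inputs of length $m$, but not in time $O(2^m)$. Padding and the time hierarchy theorem provide one. By (F1), an alternating machine decides it in space $S=O(m)$. We may assume that every branch halts within $2^{O(S)}$ steps, that each non-halting configuration has two successors labelled $0$ and $1$, and that the two successors of the initial configuration coincide.

We build a network whose input is the initial configuration. At node $w$, it stores the successor labelled $\omega(w)$ of the configuration at $w^-$. For Boolean operations we use

$$\mathrm{NAND}(y,y')=\langle5-3y-3y'\rangle .$$

Consider a $\delta$-solution with $\delta\le1/20$. If both inputs are within $2\delta$ of bits, the output is within $\delta$ of the correct bit. If one input is within $2\delta$ of $0$, the output is within $\delta$ of $1$, whatever the other input is.

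*Forward computation in setting 1.* Store configurations as bit strings and compute successors by a NAND circuit of polynomial size. With $\delta=1/20$, every stored bit is correct to within $\delta$.

*Forward computation in setting 2.* Store the finite control as bits and the tape as two binary stacks of height $O(S)$. We may assume that each step pushes to, pops from, or leaves alone each stack. Following [20], encode the stack $a_1\dots a_H$, top first, as $y=\sum_j(2a_j+1)4^{-j}$.

If $y$ has error at most $1/16$, then $\langle8y-\frac12\rangle$ indicates whether the stack is nonempty, and $\langle8y-\frac92\rangle$ indicates whether its top bit is $1$. Pushing $a$ gives $(y+2a+1)/4$, and popping $a$ gives $\langle 4y-2a-1\rangle$. Compute all candidate results $y_o$, and select among them by $\langle\sum_o\langle y_o+\chi_o-1\rangle\rangle$, where the bit $\chi_o$ indicates the required operation. The resulting gates do not depend on the machine's input.

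Each step multiplies a stack's error by at most $1/4$, $4$, or $1$, for a push, a pop, or neither, and then adds $O(\delta)$. Hence $4^H$ times the error grows by at most $2^{O(S)}\delta$ per step. For a suitable $\delta=2^{-O(S)}$, induction shows that the error stays below $1/16$ until the branch halts.

*Backward computation.* In both settings, compute bits $\mathrm{acc}$, $\mathrm{ex}$, and $\mathrm{un}$ that indicate an accepting, existential, or universal configuration. The last two vanish at halting configurations. Add forecast gates $y_\omega(w)=x_1(w\omega)$ for $\omega\in\{0,1\}$, and use NAND gates to compute

$$x_1=\mathrm{acc}\vee(\mathrm{ex}\wedge(y_0\vee y_1))\vee(\mathrm{un}\wedge(y_0\wedge y_1)).$$

At the first halting node of each branch, $x_1$ is within $\delta$ of the correct value, regardless of the forecasts. If this holds at both children of a node, then the forecasts at that node have error at most $2\delta$, so it holds at the node too. Thus $x_1(\varnothing)$ is within $1/20$ of the machine's answer.

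Now apply Theorem 2 with $\varepsilon=(\delta/q)^4$. Since $1/3+1/20<1/2$, the requested number decides the language. ∎

By part 4 of Theorem 2, forecasting prices two periods ahead to inverse-polynomial accuracy is EXP-hard as well.

In setting 1 we have $|\mathcal F|+1/\varepsilon=m^{O(1)}$. In setting 2 we have $|\mathcal F|=O(m)$ and $1/\varepsilon=2^{O(m)}$. Our choice of language therefore gives the following unconditional bounds.

**Corollary 1.** *There is a $c>0$ such that no algorithm solves the problem in time $O\big(2^{(|\mathcal F|+1/\varepsilon)^c}\big)$. Even for the fixed market of setting 2, none solves it in time $(1/\varepsilon)^c\,\mathrm{poly}(|\mathcal F|)$.*

**Remark 2.** Hardness in setting 1 is robust to perturbations. Change all valuations and transition probabilities by at most $\xi$, where $\xi$ is at most half the smallest positive one. In an $\varepsilon$-CE of the new market, budgets and inverse prices are polynomially bounded, by Lemma 1. Its marginal values thus satisfy the original equation (1) up to $\mathrm{poly}(m)\xi$. By contraction and Lemma 2, its restriction to the original histories is a $\mathrm{poly}(m)(\varepsilon+\xi)$-CE of the original market. Taking $\varepsilon$ and $\xi$ inverse polynomial, we see in particular that hardness persists when every transition has positive probability.

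## 5 The Computability of Exact Equilibrium

At $\varepsilon=0$ the embedding is exact, so finitely many buyers can store an unbounded amount of information in their savings.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. From a program for a computable map $G:[0,1]^d\to[0,1]^d$, one can construct a market in which every CE is a recCE and*

$$\{(s_1(z_0),\dots,s_d(z_0)):(p,s)\text{ is a CE}\}=\{y:G(y)=y\}.$$

**Corollary 2.** *For every rational $\gamma\in(0,1)$, the following hold.*

1. *Some market has a recCE, but in each of its CE, some first-period saving and some price at time $1$ or $2$ are uncomputable.*
2. *No algorithm, given any market in which buyer 1 has initial budget $1$, outputs a rational at distance less than $1/2$ from $s_1(z_0)$ in some CE.*

*Proof.* For part 1, apply Theorem 4 to the map in (F3). The market comes from Theorem 2, whose fourth part gives the claim about prices.

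For part 2, take any Turing machine. Let $\xi=2^{-t}$ if it accepts at step $t$, let $\xi=-2^{-t}$ if it rejects at step $t$, and let $\xi=0$ if it never halts. A program for $G(y)=\langle y+\xi\rangle$ can be written from the machine. The only fixed point is $1$ if the machine accepts, and $0$ if it rejects. Comparing the algorithm's output with $1/2$ would give a total procedure that separates accepting from rejecting machines, which the usual diagonal argument excludes. ∎

## 6 Conclusion

We showed that shocks and savings turn the simplest Fisher market into one whose approximate equilibria are EXP-complete and whose exact equilibria can be uncomputable. Discounting does not prevent this. It limits the weight of distant periods in a buyer's utility, but not their influence on present decisions through a chain of nearly indifferent savers.

Our bounds are worst-case bounds, and they use valuations that vary with the shock. We have not determined the complexity at constant $\varepsilon$, or when regret is measured only at the initial history. Nor have we settled whether every market has an exact recCE. It would be valuable to identify economic restrictions that exclude our construction and permit efficient algorithms.

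## References

[1] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.*, 1959.

[2] N. Devanur, C. Papadimitriou, A. Saberi, and V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *J. ACM*, 2008.

[3] D. Goktas, J. Zhao, and A. Greenwald. Zero-sum stochastic Stackelberg games. *NeurIPS*, 2022. arXiv:2211.13847.

[4] E. Prescott and R. Mehra. Recursive competitive equilibrium: the case of homogeneous households. *Econometrica*, 1980.

[5] B. Moll. The trouble with rational expectations in heterogeneous agent models: a challenge for macroeconomics. arXiv:2508.20571.

[6] X. Chen and S.-H. Teng. Spending is not easier than trading. *ISAAC*, 2009.

[7] V. Vazirani and M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. *J. ACM*, 2011.

[8] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802.

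[9] J. Garg, R. Mehta, V. Vazirani, and S. Yazdanbod. Settling the complexity of Arrow-Debreu markets under Leontief and PLC utilities, using the classes FIXP and ∃R. arXiv:1411.5060.

[10] D. Goktas, S. Zhao, Y. Chen, and A. Greenwald. Infinite horizon Markov economies. *ICLR*, 2026.

[11] F. Kubler and K. Schmedders. Recursive equilibria in economies with incomplete markets. *Macroeconomic Dynamics*, 2002.

[12] F. Kubler and K. Schmedders. Approximate versus exact equilibria in dynamic economies. *Econometrica*, 2005.

[13] F. Kubler. Verifying competitive equilibria in dynamic economies. *Rev. Econ. Stud.*, 2011.

[14] D. Duffie, J. Geanakoplos, A. Mas-Colell, and A. McLennan. Stationary Markov equilibria. *Econometrica*, 1994.

[15] F. Kubler and H. Polemarchakis. Stationary Markov equilibria for overlapping generations. *Economic Theory*, 2004.

[16] M. Richter and K.-C. Wong. Non-computability of competitive equilibrium. *Economic Theory*, 1999.

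[17] G. Baigger. Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes. *Arch. Math. Logik Grundlag.*, 1985.

[18] P. Potgieter. Computable counter-examples to the Brouwer fixed-point theorem. arXiv:0804.3199.

[19] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[20] H. Siegelmann and E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

[21] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *J. ACM*, 1981.

[22] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## A Omitted Proofs for Section 2

*Proof of Lemma 1.* A buyer consumes at most $3/2$ per period, so her utility from $h$ onward is at most $\frac{3}{2(1-\gamma)}$. She could instead spend her whole budget at $h$. Hence $v_i(h)b_i(h)/p(h)\le 2/(1-\gamma)$, which gives $p(h)\ge\kappa\|b(h)\|\ge\underline p$.

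Total spending is at least $p(h)/2$, and so is at least a fraction $\kappa/(2n)$ of all money. Total income is at most $\bar e$, so the second bound follows by induction. ∎

*Proof of Lemma 2.* Drop the index $i$. Considering each sign of $F(h)$, we find that every plan satisfies

$$\frac{v(h)(b(h)-s(h))}{p(h)}=\lambda(h)b(h)-\gamma\,\mathbb E_z\big[\lambda(hz)(b(hz)-e(z))\big]-\mathrm{loss}(h).$$

Take the expected discounted sum from $h$ onward. The terms $\lambda b$ telescope, because $\lambda$ is bounded and budgets grow at most linearly. Utility therefore equals a quantity that does not depend on the continuation plan, minus the expected discounted losses. Losses are nonnegative, and they all vanish for the plan that saves everything when $F>0$ and nothing otherwise. ∎

*Proof of Theorem 1.* **Existence of a CE.** Describe plans by savings rates $\theta_i(h)\in[0,1]$. These form a compact convex set in the product topology. Given $\theta$, let $p(h)$ be the larger of $\underline p/2$ and total spending. Each $F_i(h)$ is continuous in $\theta$, since $\lambda_i(h)$ is a uniform limit of finite iterates of (1).

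By Schauder–Tychonoff, $\theta\mapsto\langle\theta+F\rangle$ has a fixed point. There all losses, and hence all regrets, vanish. Total consumption is at most $1$, so the first argument in Lemma 1 gives $p\ge\underline p$. Thus price equals spending, and we have a CE.

**Discretization.** Below, $C$ and the constants in $O(\cdot)$ are computable from $\mathcal F$, are at most $2^{\mathrm{poly}(|\mathcal F|)}$, and do not depend on $\eta$. Let $0<\eta\le\underline p/(4n)$ be a rational of which all incomes and initial budgets are integer multiples.

A **configuration** is a tuple $(z,b,s,\hat\lambda)$, with vector entries in $\eta\mathbb Z$, such that

$$0\le s_i\le b_i\le\bar b,\qquad 0\le\hat\lambda_i\le1/\underline p,\qquad \hat p\doteq\sum_i(b_i-s_i)\ge\underline p/2.$$

Call a set of configurations **closed** if each member has successors $(z',s+e(z'),s',\hat\lambda')$ in the set, one for each possible next shock $z'$, such that for all $i$

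$$\Big|\hat\lambda_i-\max\Big\{\frac{v_i(z)}{\hat p},\gamma\mathbb E\hat\lambda_i'\Big\}\Big|\le C\eta,\qquad \max_{0\le y\le b_i}(y-s_i)\Big(\gamma\mathbb E\hat\lambda_i'-\frac{v_i(z)}{\hat p}\Big)\le C\eta .$$

Both left sides vanish in a CE, and both are Lipschitz on the stated ranges. Thus, for a suitable $C$, rounding down $b$, $s$, and $\lambda$ at all histories of a CE gives a closed set with a member that begins with $(z_0,b_0)$.

We compute the largest closed set by repeatedly deleting configurations that lack suitable successors. This takes $(|\mathcal Z|\,O(1/\eta)^{3n})^{O(|\mathcal Z|)}$ arithmetic operations. Fix an initial member, and fix successors for every member. This assigns a configuration to each history.

**Recursivity.** Number the members $1,\dots,J$. In member $j$, let buyers save the prescribed amounts, except that one fixed buyer with $b_i-s_i\ge\eta$ saves an extra $j\eta/(J+1)$. Set the price equal to actual total spending.

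The next budgets, taken modulo $\eta$, reveal $j$, so the next state determines the next configuration. The initial state is the only one in which all residues vanish. Hence prices and savings depend only on the state, and finitely many states occur.

Actual budgets, savings, and prices are within $\eta$ of those in the configuration. By contraction, the true marginal values are within $O(\eta)$ of $\hat\lambda$. All losses, and hence all regrets, are then $O(\eta)$. It suffices to choose $\eta$ of order $\varepsilon2^{-\mathrm{poly}(|\mathcal F|)}$. ∎

## B Omitted Proofs for Section 3

### B.1 The market

For each $\omega\in\{0,1\}$, define $2N$ affine functions of $(x^-,x)$ as follows.

- If $k$ has an update gate, $L_k=2(f_k(x^-,x,\omega)-x_k)$.
- If $k$ has a forecast gate, $L_k=x_j-x_k^-$ when $\omega=\omega_k$, and $L_k=0$ otherwise.
- For every $k\in[N]$, $L_{N+k}=x_k$.

Write $L_g=c_g+\sum_k(c_{gk0}x_k+c_{gk1}x_k^-)$. The coefficients are integers that depend on $\omega$. Let $K$ be twice the largest of their absolute values, so that $K\ge2$. Set

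$$M=4KN,\qquad A=8KN(2K-1),\qquad W=2N,$$

$$T=6AW+3N+2,\qquad B=\Big\lceil\frac{10}{\gamma^3(1-\gamma)}\Big\rceil T,\qquad\beta=\frac1{20B}.$$

There are $M$ tests, divided into $2N$ groups of size $2K$, one group for each $L_g$.

**Shocks.** There are **main shocks** $(t,\omega)\in\mathbb Z_3\times\{0,1\}$, **test shocks** $(t,\omega,\ell,\pm)$ for $\ell\in[M]$, and an absorbing **sink**. The initial shock is $(0,0)$.

From $(t,\omega)$, the chain moves to each of $(t+1,0)$ and $(t+1,1)$ with probability $\beta/2$, and to each $(t,\omega,\ell,+)$ with probability $(1-\beta)/M$. From $(t,\omega,\ell,+)$ it moves to $(t,\omega,\ell,-)$, and then to the sink. Thus $+$ means early and $-$ means late. We identify the histories consisting only of main shocks with the nodes $w\in\{0,1\}^*$.

**The background buyer.** One buyer has valuation $1$ under every shock. Her income is $B-2AW$ under main shocks and $B$ under the sink. Under $(t,\omega,\ell,\pm)$, with $\ell$ in group $g$, it is $B-AW/2\pm c_g/(2K)$.

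**Cohorts.** The other buyers form three cohorts indexed by $\mathbb Z_3$. Each has $A$ **arbitrageurs** and $N$ **variable buyers**. Buyers $1,\dots,N$ are the variable buyers of cohort $0$. Under a shock with first coordinate $t$, cohort $t'$ has **age** $t-t'\in\{0,1,2\}$.

A main shock at age $0$ is a **birth**. At a birth, arbitrageurs receive income $2W$, variable buyers receive income $1$, and both have valuation $1$. They receive no other income.

Each such buyer also has certain shocks as **windows**, each with a **weight**. At a window that occurs $d$ periods after a birth, her valuation is $\gamma^{-d}$ times its weight. The shock determines $d$, and $d\le3$. Under all remaining shocks, her valuation is $\beta$.

**Windows of arbitrageurs.** Each arbitrageur $a$ has a sign vector $\sigma_a\in\{\pm1\}^M$ with exactly $K$ plus signs in each group. For each ordered pair $\ell\ne\ell'$ of tests in a common group, a cohort contains two arbitrageurs. Both have sign $+$ at $\ell$ and sign $-$ at $\ell'$, and their signs are opposite at all other tests. Hence $\sum_a\sigma_a=0$.

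The windows of $a$ are the test shocks $(t,\omega,\ell,\sigma_a(\ell))$ at age $0$ and the main shocks at age $1$. All have weight $1$.

**Windows of variable buyers.** For variable buyer $k$, each age $j\in\{0,1\}$, and each $\omega$, choose a sign vector $\sigma_{kj}$ with $K+c_{gkj}$ plus signs in each group $g$. The test shocks $(t,\omega,\ell,\sigma_{kj}(\ell))$ at age $j$ are windows. In group $g$, their weight is

$$\frac{K-\iota}{K+c_{gkj}}\ \text{ for sign }+,\qquad\frac{K+\iota}{K-c_{gkj}}\ \text{ for sign }-.$$

Here $\iota=1$ if $g=k$ and either $j=0$ and $k$ has an update gate, or $j=1$ and $k$ has a forecast gate. Otherwise $\iota=0$. The main shocks at age $2$ are also windows, with weight $1$. All weights lie in $[1/3,3]$.

**Initial budgets.** Each buyer starts with her income under $z_0$. In addition, each arbitrageur of age $1$ holds $W$, and variable buyer $k$ of age $1$ holds $x_k(\varnothing^-)$.

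To meet Assumption 1, multiply all valuations by $\gamma^3/3$. This changes regrets by a constant factor, so we work with the unscaled valuations. Part 1 of Theorem 2 holds by construction.

### B.2 Proof of Theorem 2

Fix an $\varepsilon$-CE. We write $O^*(y)$ for a quantity of absolute value at most $y$ times a polynomial in $|\mathcal N|$, uniformly over histories. We take $\varepsilon$ below a sufficiently small inverse polynomial. By Lemma 2, all losses are $O^*(\varepsilon)$.

**Step 1: Prices are near $B$, and savings are spent at the next window.**

Let $\Lambda=\sup_h1/p(h)$, which is finite by Lemma 1. Suppose that $\Lambda>1/(B-T)$, and choose $h$ with

$$1/p(h)>\max\{1/(B-T),\ (1+\gamma)\Lambda/2\}.$$

The background buyer's premium at $h$ is at most $\gamma\Lambda-1/p(h)\le-(1-\gamma)/(2B)$, so she saves $O^*(\varepsilon)$. Her income is at least $B-2AW$, so approximate clearing gives $p(h)>B-T$, a contradiction. Thus $p\ge B-T\ge B/2$ everywhere.

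Now consider a history at which $p\le B+T$. The background buyer's premium there is at most

$$\frac{\gamma}{B-T}-\frac1{B+T}\le-\frac{1-\gamma}{2B}.$$

A buyer who is at a window obtains at least $1/(6B)$ per unit spent. With probability at least $1-\beta$, all her later valuations equal $\beta$, and none ever exceeds $3\gamma^{-3}$. A unit saved is therefore worth at most $2(\beta+3\beta\gamma^{-3})/B\le1/(12B)$ to her. Hence both of these buyers save $O^*(\varepsilon)$.

Suppose that $p\le B+T$ at all strict predecessors of $h$. A window occurs between any two births, and any initial money of an older cohort meets a window before that cohort's first birth. Total money at $h$ is thus at most

$$B+3(2AW+N)+O^*(\varepsilon)\le B+T-1,$$

so $p(h)\le B+T$. By induction, all prices lie in $[B-T,B+T]\subseteq[B/2,2B]$.

In particular, $\lambda_i=v_i/p$ at every window of buyer $i$. Strictly between a birth and the next window, spending yields at most $2\beta/B\le1/(12B)$ per unit, whereas waiting for the window yields at least $1/(6B)$. There she spends $O^*(\varepsilon)$, and the second term attains the maximum in (1). The same applies to the variable buyers who start at age $1$. Consequently, each buyer spends at her next window what she saved at birth, up to $O^*(\varepsilon)$, and her premium at a birth $w$ is exactly

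$$F_i(w)=\mathbb E\left[\frac{\text{weight of her next window}}{\text{price at that window}}\right]-\frac1{p(w)}.\tag{2}$$

Let $x_k(w)$ and $r_a(w)$ be the savings of the variable buyers and arbitrageurs born at $w$, truncated to $[0,1]$ and $[0,2W]$ respectively. Truncation changes them by $O^*(\varepsilon)$, and does not change them at the root.

**Step 2: Arbitrage equalizes prices within each group.**

For $r\in[0,2W]^A$, let $R(r)=\sum_a(r_a-W)$. Write $R_w=R(r(w))$ and $R_{\varnothing^-}=0$. We show by induction on $w$ that $|R_w|\le12N+1$, and determine prices along the way.

Fix $w$ and assume this bound at $w^-$. Write $L_g(w)$ for the value of $L_g$ at $(x(w^-),x(w),\omega(w))$. For a test $\ell$ in group $g$, put

$$u_\ell=\frac{c_g}K+\sum_k\big(\sigma_{k0}(\ell)x_k(w)+\sigma_{k1}(\ell)x_k(w^-)\big).$$

Then $|u_\ell|\le3N$, and the average of $u_\ell$ over group $g$ is $L_g(w)/K$.

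Add up spending using Step 1. Up to $O^*(\varepsilon)$, the price at $w$ and the prices in the tests following $w$ are the values at $r=r(w)$ of

$$\pi_0(r)=B+R_{w^-}-R(r)+D_0,$$

$$\pi_{\ell,\pm}(r)=B+\frac{R(r)+D_1}2\pm\frac12\Big(u_\ell+\sum_a\sigma_a(\ell)r_a\Big).$$

Here $D_0=\sum_k(1-x_k(w)+x_k(w^{--}))$, with $x(\varnothing^{--})=0$, and $D_1=\sum_k(x_k(w)+x_k(w^-))$. Both lie in $[0,2N]$. We regard the $\pi$'s as functions of $r$ alone. Their values lie in $[B/2,2B]$.

Let $Q(w)=\frac12\big(1/p(w0)+1/p(w1)\big)$, which we also hold fixed, and define

$$\hat F_a(r)=\frac{1-\beta}M\sum_\ell\frac1{\pi_{\ell,\sigma_a(\ell)}(r)}+\beta Q(w)-\frac1{\pi_0(r)}.$$

By (2), $F_a(w)=\hat F_a(r(w))+O^*(\varepsilon)$.

We next construct a common zero $r^*$ of the functions $\hat F_a$. For $|\rho|\le12N$, give both arbitrageurs of the pair $(\ell,\ell')$ the savings

$$r_a^*=W+\frac\rho A+\frac{u_{\ell'}-u_\ell}{8K}\in[0,2W].$$

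Then $R(r^*)=\rho$, and for $\ell$ in group $g$,

$$\sum_a\sigma_a(\ell)r_a^*=4\sum_{\ell'\in g}\frac{u_{\ell'}-u_\ell}{8K}=\frac{L_g(w)}K-u_\ell .$$

So all tests in group $g$ have the same prices at $r^*$, namely

$$p^*_{g,\pm}=B+\frac{\rho+D_1}2\pm\frac{L_g(w)}{2K}.\tag{3}$$

Each $\sigma_a$ is balanced in every group. Hence all the $\hat F_a(r^*)$ take the same value

$$\phi(\rho)=(1-\beta)S+\beta Q(w)-\frac1{\pi_0(r^*)},\qquad S=\frac KM\sum_g\Big(\frac1{p^*_{g,+}}+\frac1{p^*_{g,-}}\Big).$$

At $\rho=12N$, we have $\pi_0(r^*)\le B+2N+1$ and $p^*_{g,\pm}\ge B+\frac92N\ge\pi_0(r^*)+1$. Therefore

$$\phi(12N)\le-\frac{1-\beta}{4B^2}+\frac{2\beta}B<0 .$$

At $\rho=-12N$, we have $\pi_0(r^*)\ge B-1$ and $p^*_{g,\pm}\le B-\frac72N$, so likewise $\phi(-12N)>0$. Fix a zero $\rho$ of $\phi$, and denote the resulting values by $p^*_{g,\pm}(w)$ and $S(w)$.

Now put $r=r(w)$. Summing the loss bounds of the arbitrageurs, and using $\hat F(r^*)=0$, gives

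$$\sum_a(r_a^*-r_a)\big(\hat F_a(r)-\hat F_a(r^*)\big)\le O^*(\varepsilon).$$

Since $\pi_{\ell,\pm}(r^*)-\pi_{\ell,\pm}(r)=\sum_{a:\sigma_a(\ell)=\pm}(r_a^*-r_a)$, the left side equals

$$\frac{1-\beta}M\sum_{\ell,\pm}\frac{(\pi_{\ell,\pm}(r^*)-\pi_{\ell,\pm}(r))^2}{\pi_{\ell,\pm}(r^*)\,\pi_{\ell,\pm}(r)}+\frac{(\pi_0(r^*)-\pi_0(r))^2}{\pi_0(r^*)\,\pi_0(r)}.$$

Every price difference in this expression is therefore $O^*(\sqrt\varepsilon)$. In particular $|R_w-\rho|\le1$, which completes the induction. The constants in these estimates do not depend on $w$.

We have shown that the actual test prices agree with (3) up to $O^*(\sqrt\varepsilon)$, and that at every node

$$\frac1{p(w)}=(1-\beta)S(w)+\beta Q(w)+O^*(\sqrt\varepsilon).\tag{4}$$

**Step 3: Each variable buyer enforces her gate.**

Define

$$\Delta_k(w)=\frac1{p^*_{k,-}(w)}-\frac1{p^*_{k,+}(w)}=\frac{L_k(w)}{K\,p^*_{k,+}(w)\,p^*_{k,-}(w)}.$$

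In each group, the weights of buyer $k$ total $K-\iota$ on the early side and $K+\iota$ on the late side. Suppose that she has age $j\in\{0,1\}$ at a node $w'$, and let $\iota_j$ be her value of $\iota$ in group $k$ at that age. Averaged over the tests following $w'$, her ratio of weight to price is then $S(w')+\iota_j\Delta_k(w')/M+O^*(\sqrt\varepsilon)$. By (2),

$$\begin{aligned}F_k(w)={}&(1-\beta)\Big(S(w)+\frac{\iota_0\Delta_k(w)}M\Big)-\frac1{p(w)}\\&+\frac\beta2\sum_{\omega\in\{0,1\}}\Big[(1-\beta)\Big(S(w\omega)+\frac{\iota_1\Delta_k(w\omega)}M\Big)+\beta Q(w\omega)\Big]+O^*(\sqrt\varepsilon).\end{aligned}$$

Apply (4) at $w0$ and $w1$, and then at $w$. Everything cancels except the terms in $\Delta_k$:

$$F_k(w)=\frac{1-\beta}M\Big(\iota_0\Delta_k(w)+\frac{\beta\iota_1}2\sum_\omega\Delta_k(w\omega)\Big)+O^*(\sqrt\varepsilon).$$

Let $y=f_k(x(w^-),x(w),\omega(w))$ for an update gate, and $y=x_j(w\omega_k)$ for a forecast gate. In both cases, the definition of $L_k$ gives

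$$F_k(w)=\alpha\,(y-x_k(w))+O^*(\sqrt\varepsilon),\qquad\alpha\ge\frac{\beta(1-\beta)}{8MKB^2}.\tag{5}$$

The loss bound gives $(\langle y\rangle-x_k(w))F_k(w)\le O^*(\varepsilon)$. Since $x_k(w)\in[0,1]$, it follows that

$$(\langle y\rangle-x_k(w))^2\le(\langle y\rangle-x_k(w))(y-x_k(w))\le O^*(\sqrt\varepsilon).$$

This proves part 2. For part 4, let $h_k$ and $h_k'$ be the early and late periods of a test in group $N+k$ following the root, and apply (3).

**Step 4: Every solution is realized.**

Let $x$ be a solution. For any family of vectors $r(w)\in[0,2W]^A$, define plans as follows. The background buyer never saves. Buyers born at $w$ save $x(w)$ and $r(w)$. All money held by a cohort is kept until the holder's next window and spent there. Let prices equal total spending.

These prices lie in $[B-T,B+T]$. The comparisons of spending with saving in Step 1 used only these bounds. Hence (2) holds, and all losses away from births vanish.

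By (2), each $F_a(w)$ depends continuously on finitely many coordinates of $r$. Schauder–Tychonoff gives a fixed point of the map that sends each $r_a(w)$ to the projection of $r_a(w)+F_a(w)$ onto $[0,2W]$. At this point, arbitrageurs have no losses.

Step 2 and the derivation of (5) did not use the optimality of variable buyers at birth. They now apply with no error terms. As $x_k(w)=\langle y\rangle$, equation (5) shows that variable buyers have no losses either. By Lemma 2, we have a CE, which proves part 3. ∎

## C Omitted Proofs for Section 5

*Proof of Theorem 4.* We build a network that holds a guess $y$, computes bounds on $G(y)$ forward in time, and passes their limit back to the root.

**A sequence of instructions.** Acyclic circuits of update gates compute maxima, minima, and distances exactly. For $u,u'\in[0,1]$,

$$\max\{u,u'\}=\langle u+\langle u'-u\rangle\rangle,\qquad\min\{u,u'\}=\langle u-\langle u-u'\rangle\rangle,$$

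$$|u-u'|=\langle\langle u-u'\rangle+\langle u'-u\rangle\rangle.$$

Take registers $y,c,g^-,g^+,\mathrm{lo},\mathrm{hi}\in[0,1]^d$ and $D\in[0,1]$. Initially, $\mathrm{lo}=0$ and $\mathrm{hi}=1$. Allow the following finite set of instructions:

- replace a coordinate $u$ of $c$, $g^-$, or $g^+$ by $0$, $1$, $u/2$, or $(1+u)/2$;
- set $D$ to $\|y-c\|$ or to $\langle2D\rangle$;
- **publish**, i.e., set $(\mathrm{lo},\mathrm{hi})=(\langle g^--D\rangle,\langle g^++D\rangle)$.

Enumerate all pairs of a dyadic point $c\in[0,1]^d$ and an integer $j\ge1$. Using the program for $G$, compute $m=m(j)$ and dyadic vectors $g^\pm\in[0,1]^d$ such that $\|g^+-g^-\|\le2^{-j}$, and such that $g^-\le G(y')\le g^+$ whenever $\|y'-c\|\le2^{-m}$.

For each pair, issue instructions that load $c$ and $g^\pm$, set $D=\langle2^m\|y-c\|\rangle$, and publish. The resulting infinite sequence of instructions is computable and does not depend on $y$.

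At all times, $\mathrm{lo}\le G(y)\le\mathrm{hi}$. Indeed, at each publication, either $\|y-c\|\le2^{-m}$, or $D=1$ and the published bounds are $0$ and $1$. Moreover, for each $j$, infinitely many $c$ satisfy $\|y-c\|\le2^{-m(j)-j}$. Thus $\|\mathrm{hi}-\mathrm{lo}\|\le3\cdot2^{-j}$ at arbitrarily late times.

**Executing the instructions.** By (F2), some counter machine prints this sequence, and we may assume that it prints nothing at its first step. The network performs one step of the machine per level of the tree, starting from the configuration given as its input.

It stores the finite control as bits, and a counter with value $t$ as $u=2^{-t}$. Incrementing, decrementing, and testing for zero are then $u/2$, $\langle2u\rangle$, and $\langle2u-1\rangle$. As in the proof of Theorem 3, bits select the counter operation and the printed instruction, if any. In a solution, all these operations are exact.

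**Closing the loop.** Add a variable $o$ with input $0$ and gate $o(w)=1$. Using forecast gates, add variables $\psi\in[0,1]^d$ with

$$\psi(w)=\max\{\mathrm{lo}(w),\min\{\mathrm{hi}(w),\psi(w0)\}\}.$$

Let $y$ consist of the first $d$ variables of the network, and impose

$$y(w)=\big\langle\langle y(w^-)+o(w^-)-1\rangle+\langle\psi(w)-o(w^-)\rangle\big\rangle .$$

This says that $y(\varnothing)=\psi(\varnothing)$, and that $y(w)=y(w^-)$ at all other nodes.

In any solution, therefore, $y$ is constant on the tree. Since $\mathrm{lo}\le G(y)\le\mathrm{hi}$ everywhere, for every $t$ we have

$$\|\psi(w)-G(y)\|\le\|\psi(w0^t)-G(y)\|\le\|\mathrm{hi}(w0^t)-\mathrm{lo}(w0^t)\|.$$

The right side has infimum zero over $t$. Hence $\psi(w)=G(y)$ at every node, and $y=\psi(\varnothing)=G(y)$. Conversely, any fixed point $y$ gives a solution, by setting $\psi\equiv y$ and evaluating the remaining gates. Parts 2 and 3 of Theorem 2 now give the stated equality of sets.

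**Recursivity.** Before applying Theorem 2, add two variables with input $0$ and gates

$$\tau(w)=\tfrac12(\tau(w^-)+1),\qquad\tau'(w)=\tfrac12(\tau'(w^-)+\omega(w)).$$

The first records the depth of $w$ and the second records its bits, so $x(w)$ determines $w$.

Consider any CE. At a main history $w$, the variable buyers of age $1$ hold $x(w^-)$, and the shock contains $\omega(w)$. In the early period of a test following $w$, those of age $0$ hold $x(w)$, and the shock names the test. In both cases, the state determines the history. In late periods and in the sink, all savings are zero and the price is the sum of the budgets. Thus prices and savings depend only on the state, and every CE is a recCE. ∎
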